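# How Many Policies Does It Take to Explore a Dynamical System?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active exploration algorithms such as OpAx learn an unknown system by deploying a new feedback policy in every episode. How many different policies are really needed? We answer this question up to constant factors for dynamics in the RKHS of the RBF kernel. Suppose the system has $d_x$ states, $d_u$ inputs and Gaussian noise, and that policies have Gevrey order $s\ge1$, where $s=1$ means analytic. For $n$ transitions, the critical number of policies is
$$K^*=\frac{(\log n)^{d_u-(s-1/2)d_x}}{(\log\log n)^{d_u}}.$$
With $o(K^*)$ policies, no algorithm attains any polynomial rate. With $\omega(K^*)$ policies, drawn at random before any data are seen, the squared error is $n^{-1+o(1)}$. In particular, one analytic policy suffices if and only if $d_x\ge2d_u$. Under bounded noise the critical number is larger, and we determine it for all but one value of $s$.

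## 1 Introduction

A learned dynamics model can serve many tasks if it is accurate wherever those tasks lead. Sukhija et al. (2023) learn such a model with OpAx. In each of $N$ episodes, OpAx deploys a deterministic Lipschitz policy that optimistically maximizes epistemic uncertainty. For the RBF kernel and a fixed horizon, their Theorem 2 bounds the posterior variance along the trajectory of any policy by $N^{-1/2}$, up to logarithms.

A policy $\pi$ shows the dynamics only on its graph $\{(x,\pi(x))\}$, a set of codimension $d_u$. Running it for longer gives more samples on the same set. Leaving that set requires a new policy, which must be planned and deployed. Policies are therefore a resource distinct from samples, and we ask: *how far can the number of policies be reduced before the dynamics can no longer be learned efficiently?*

**Contributions** We prove a lower bound for every adaptive algorithm and every estimator. Below an explicit number $K^*$ of policies, neither the uncertainty nor the error decays polynomially in the number of transitions. We then construct random policies that match $K^*$ up to a constant factor. They give squared error $n^{-1+o(1)}$ under every controller, with no planning and no input noise.

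The main tool is a Remez inequality on random graphs, which bounds a polynomial everywhere by its values on those graphs. We prove it by repeatedly taking approximate square roots of polynomials. All our results are asymptotic in $n$.

## 2 Problem Setting

We consider the system
$$x_{t+1}=f^*(x_t,u_t)+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathcal U=[-1,1]^{d_u}$. Write $z=(x,u)$ and $d=d_x+d_u$. The learner runs $N$ episodes of length $T\ge2$. We put $n=NT$ and $L=\log n$, and denote the observed state-action pairs by $z^1,\dots,z^n$.

A *$K$-policy algorithm* chooses the policy for each episode from past data, possibly at random, and uses at most $K$ distinct policies in total. It then outputs an estimate $\hat f$. OpAx is an $N$-policy algorithm.

For a function $h\ge0$, let
$$\mathcal E(h)=\sup_{\text{controllers}}\ \max_{t<T}\ \mathbb E[h(x_t,u_t)].$$
The expectation is over a fresh episode of the true system, and controllers may depend on the history. We study the error $\mathcal E(\|\hat f-f^*\|^2)$ and the uncertainty $\mathcal E(\sigma_N^2)$. Here $\mu_N$ and $\sigma_N^2$ denote the Gaussian process posterior mean and variance with noise parameter $\sigma^2$.

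The quantity bounded in Theorem 2 of Sukhija et al. is at most $\frac12d_xT\,\mathcal E(\sigma_N^2)$. Our lower bounds use only constant controllers, so they also apply to that quantity.

### 2.1 Assumptions

**Assumption 1 (Dynamics).** Each $f_j^*$ lies in the RKHS $\mathcal H$ of $k(z,z')=e^{-\|z-z'\|^2/2}$, and $\|f_j^*\|_k\le B$.

**Assumption 2 (Noise).** The noise is i.i.d. with a density $\phi$ of one of two types.

- **(G)** It is $\mathcal N(0,\sigma^2I)$.
- **(B)** It has mean zero, is positive and Lipschitz on $[-W,W]^{d_x}$, and vanishes elsewhere.

**Assumption 3 (Policies).** Fix $s\ge1$ and $C_\pi>0$. Exploration policies belong to the class $\Pi_s$ of maps $\pi:\mathbb R^{d_x}\to\mathcal U$ with
$$|\partial^\alpha\pi_i|\le C_\pi^{|\alpha|}(|\alpha|!)^s\qquad\text{for all }i\text{ and all }|\alpha|\ge1.$$

These policies are smooth and Lipschitz. A tanh network with values in $\mathcal U$ belongs to $\Pi_1$ for some $C_\pi$, because it is bounded and holomorphic on a tube around $\mathbb R^{d_x}$.

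Constants $c,C>0$ depend only on $d_x,d_u,s,C_\pi,B,\sigma,\phi$ and the parameter $b$ below.

## 3 Exploration with Few Policies

### 3.1 What a Policy Reveals

The first lemma limits what can be observed on $K$ graphs.

**Lemma 1 (Few graphs hide a function).** Let $n$ be large, $R\ge1$ and $\pi^1,\dots,\pi^K\in\Pi_s$. Every subspace of $\mathcal H$ of dimension greater than $CKR^{d_x}L^{sd_x}$ contains a function $g$ with $\|g\|_k=1$ and
$$|g(x,\pi^i(x))|\le n^{-2}\qquad\text{for all }i\le K\text{ and }\|x\|_\infty\le R.$$

This suggests a count. The states range over a cube with $R\asymp\sqrt L$ in case (G) and $R\asymp1$ in case (B). To polynomial accuracy, a function in $\mathcal H$ has about $L/\log L$ coefficients per bounded coordinate and about $L$ per Gaussian coordinate. Dividing the number of coefficients by $R^{d_x}L^{sd_x}$ gives
$$K^*(n)=\begin{cases}L^{d-(s+1/2)d_x}\,(\log L)^{-d_u}&\text{in case (G)},\\[2pt] L^{d-sd_x}\,(\log L)^{-d}&\text{in case (B)}.\end{cases}$$

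Counting cannot show that $K^*$ policies suffice. The observations must also determine the coefficients stably, amplifying the noise by at most $n^{o(1)}$.

### 3.2 Random Feedback Policies

Let $\psi(x)=\prod_i\operatorname{sinc}^2(x_i)$, with sinc normalized to vanish at the nonzero integers. Let $\xi_{\ell,v}$ be independent and uniform on $[-1,1]^{d_u}$. Define
$$\pi(x)=\sum_{\ell\ge0}e^{-b2^{\ell/s}}\sum_{v\in\mathbb Z^{d_x}}\xi_{\ell,v}\,\psi(2^\ell x-v).\tag{1}$$
We fix $b$ large enough that every realization lies in $\Pi_s$ (Lemma 3). Once drawn, $\pi$ is an ordinary deterministic feedback law.

> **Random feedback exploration**
>
> 1. Draw $\pi^1,\dots,\pi^K$ independently from (1).
> 2. Cycle through them for $N\ge K$ episodes.
> 3. Return $(\mu_N,\sigma_N)$.

The series is uniformly small for large $b$. Our upper bound also holds if it is added to any fixed measurable controller, provided the sum stays in $\mathcal U$.

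## 4 Theoretical Results

We show that $K^*$ is the correct threshold. The proofs are in Appendix A.

**Lower bound** The first theorem covers all ways of choosing policies and all estimators.

**Theorem 1.** Let Assumptions 1–3 hold. There are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le K\le K^*(n)$, and put
$$\varepsilon_n=n^{-C(K/K^*(n))^{1/d}}.$$
For every $K$-policy algorithm:

1. If $f^*=0$, then $\mathcal E(\sigma_N^2)\ge\varepsilon_n$ with probability at least $1-1/n$.
2. For some $f^*$, we have $\mathcal E(\|\hat f-f^*\|^2)\ge\varepsilon_n$ with probability at least $1/3$.

Thus $K=o(K^*)$ forces error at least $n^{-o(1)}$. Since $K\le N$, the theorem also limits the benefit of long episodes. If $K^*\to\infty$ and $N$ is fixed, no guarantee for OpAx or any other algorithm can decay polynomially in $T$.

**Matching upper bound** A constant multiple of $K^*$ policies gives almost the parametric rate.

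**Theorem 2.** Let Assumptions 1–3 hold, with $s\ne d/d_x$ in case (B). For every $\kappa>0$ there is $C_\kappa$ such that, whenever $\max\{1,C_\kappa K^*(n)\}\le K\le N$, random feedback exploration satisfies
$$\mathcal E(\sigma_N^2)+\mathcal E(\|\mu_N-f^*\|^2)\le n^{-1+\kappa}$$
with probability $1-o(1)$ as $n\to\infty$, uniformly in $f^*,N,T,K$.

Every dataset has $\sigma_N^2\ge(1+n/\sigma^2)^{-1}$, so the exponent of the uncertainty is optimal. For the quantity in Theorem 2 of Sukhija et al., we obtain $N^{-1}n^{o(1)}$. Their bounds are $\beta_NT^{3/2}\sqrt{\gamma_N/N}$ for Gaussian noise and $\beta_N^TT^{3/2}\sqrt{\gamma_N/N}$ for sub-Gaussian noise, where $\beta_N$ is the confidence width and $\gamma_N$ the maximum information gain.

**Corollary 1 (Number of policies).** Under the assumptions of Theorem 2, fix $T$ and $a>1$. Consider algorithms that run $\lceil\varepsilon^{-a}\rceil$ episodes and attain $\mathcal E(\|\hat f-f^*\|^2)\le\varepsilon$ with probability at least $3/4$ for every $f^*$. As $\varepsilon\to0$, the least number of policies that such an algorithm needs is
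$$\Theta\big(\max\{1,K^*(1/\varepsilon)\}\big).$$

Under Gaussian noise, the two theorems show that **one policy suffices if and only if $s\ge\frac12+\frac{d_u}{d_x}$**. That policy does not depend on $n$, and one long trajectory is enough. For analytic policies the condition is $d_x\ge2d_u$. If the Gaussian noise is truncated at any fixed level, the same accuracy requires $(\log n)^{d_u-o(1)}$ analytic policies.

**Corollary 2 (Zero-shot planning).** In case (G), the following holds on the event of Theorem 2, simultaneously for all stage costs in $[0,1]$ and all classes of controllers. A controller that is optimal for the model $\mu_N$ has excess cost at most $\sigma^{-1}TN^{-1/2}n^{\kappa/2}$ on the true system.

The zero-shot bound of Sukhija et al. has order $N^{-1/4}$ for fixed $T$, up to logarithms.

**Role of the kernel** Matérn-$\nu$ dynamics behave differently. Given $K$ uniformly Lipschitz policies, some ball of radius $r=cK^{-1/d_u}$ around a point $(0,u)$ misses all their graphs. The RKHS is the Sobolev space of order $\nu+d/2$, so this ball supports a bump of norm one and height $cr^\nu$. By (3) below, $\mathcal E(\sigma_N^2)\ge cK^{-2\nu/d_u}$. A polynomial rate then needs polynomially many policies.

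## 5 Related Work

Optimistic algorithms for kernelized dynamics (Kakade et al., 2020; Curi et al., 2020; Sukhija et al., 2023, 2025) update the policy after each episode in the finite-horizon setting. Their guarantees cover more kernels than ours and are informative at finite sample sizes, but they do not address how many policies are necessary. For linear MDPs, Huang et al. (2022) show that the number of deterministic deployments must grow linearly with the feature dimension. In our setting the effective dimension diverges, yet one policy can suffice.

Identifiability under feedback is a classical topic. Söderström et al. (1976) identify linear systems by switching among several linear regulators. Musavi et al. (2026) show that non-active exploration learns systems with finitely many analytic features, using fresh input noise at every step. Boullé et al. (2026) prove zero-one laws for identifying analytic systems from one generic input. To our knowledge, no earlier work determines the number of policies needed to learn nonparametric dynamics at a polynomial rate.

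Several of our tools come from complex analysis. Diederich and Fornæss (1982) constructed a smooth curve that is not pluripolar. Coman et al. (2005) proved that Gevrey graphs of small order are pluripolar. Eroshkin (2007) extended this to $m$-dimensional manifolds in $\mathbb C^d$ with $ms<d$, and found polynomials that are small on them. Lemma 1 uses the same dimension count. Pluripolarity does not decide our Gaussian case, since analytic graphs are pluripolar and can still attain the optimal rate.

Our square-root lemma adapts a use of Hörmander's estimate due to Bombieri (1970), in the spirit of the approximation theorem of Demailly (1992). The passage from graphs to samples is the small-ball method (Mendelson, 2015; Simchowitz et al., 2018).

## 6 Conclusion

We determined how many policies are needed to learn RBF dynamics efficiently. The answer depends on the smoothness of the policies and the tails of the noise, and adaptivity changes it by at most a constant factor. Our sample-size thresholds may be very large, particularly for small noise, so active exploration may still be essential at practical sample sizes. Two questions remain open: the value $s=d/d_x$ under bounded noise, and the exact subpolynomial rate below $K^*$.

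## A Proofs for Sections 3 and 4

We first collect standard facts about $\mathcal H$. For any center $z_c\in\mathbb R^d$, the functions $e^{-\|z-z_c\|^2/2}(z-z_c)^\alpha/\sqrt{\alpha!}$ form an orthonormal basis (Steinwart et al., 2006).

Let $\|g\|_k\le1$. Then $g$ is 1-Lipschitz on $\mathbb R^d$ and extends to an entire function with $|g(z)|\le e^{\|\operatorname{Im}z\|^2}$. Let $\tilde g$ keep the basis terms with $\alpha_i\le m_i$ for all $i$. For real $z$, Cauchy–Schwarz and the Poisson tail bound give
$$|g-\tilde g|^2(z_c+z)\le e^{-\|z\|^2}\sum_{\alpha\text{ omitted}}\frac{z^{2\alpha}}{\alpha!}\le\sum_{i=1}^d\Big(\frac{ez_i^2}{m_i}\Big)^{m_i}.\tag{2}$$
The Woodbury identity gives
$$\sigma_N^2(z)=\max\Big\{g(z)^2:\ \|g\|_k^2+\sigma^{-2}\sum_{i\le n}g(z^i)^2\le1\Big\}.\tag{3}$$

Set $R_0=C\sqrt L$ in case (G), with $C$ large, and $R_0=1+B+W$ in case (B). Since $|f_j^*|\le B$, under any controller each state lies outside $[-R_0,R_0]^{d_x}$ with probability at most $n^{-2}$. Throughout, $n$ is large.

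### A.1 Proof of Lemma 1

Let $q=\lceil4L\rceil$ and $h=\min\{1,(4d_xC_\pi)^{-1}\}\,q^{1-s}$. Cover $[-R,R]^{d_x}$ by at most $(2R/h)^{d_x}$ cubes of half-side $h$. Fix one cube, with center $a$, and one policy $\pi$. Let $\tilde\pi$ be its Taylor polynomial of degree $q-1$ at $a$. For $1\le j\le q$,
$$\sum_{|\alpha|=j}\frac{\sup|\partial^\alpha\pi_i|}{\alpha!}(2h)^j\le(2d_xC_\pi h)^j(j!)^{s-1}\le2^{-j}.$$
Hence $|\pi_i-\tilde\pi_i|\le2^{-q}$ on the cube. Also $|\tilde\pi_i(a+v)-\pi_i(a)|\le1$ for complex $v$ with $\|v\|_\infty\le2h$.

For $\|g\|_k=1$, the holomorphic function $F(v)=g(a+v,\tilde\pi(a+v))$ is therefore bounded by $e^{4d}$ on this polydisc. Require its Taylor coefficients of total order below $q$ to vanish. This imposes at most $q^{d_x}$ real linear conditions on $g$. The Schwarz lemma on complex lines then gives $|F(v)|\le e^{4d}2^{-q}$ for $\|v\|_\infty\le h$. Since $g$ is 1-Lipschitz, $|g(x,\pi(x))|\le C2^{-q}\le n^{-2}$ on the cube.

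Over all cubes and policies there are at most $K(2Rq/h)^{d_x}\le CKR^{d_x}L^{sd_x}$ conditions. A subspace of larger dimension contains a unit vector satisfying all of them. ∎

### A.2 Proof of the lower bound

Let $V$ be the span of the functions $e^{-\|z\|^2/2}z^\alpha$ with state exponents at most $m_x$ and control exponents at most $m_u$, where $m_x,m_u\ge2$. Let $\nu$ be the product of a state distribution and the uniform distribution on $\mathcal U$. The state distribution is $\mathcal N(0,\sigma^2I/2)$ in case (G) and uniform on $[-W/2,W/2]^{d_x}$ in case (B).

**Lemma 2 (Hidden functions matter).** Every $g\in V$ satisfies
$$\|g\|_k\le e^{C(\bar m+m_u\log m_u)}\|g\|_{L^2(\nu)},$$
where $\bar m=m_x$ in case (G) and $\bar m=m_x\log m_x$ in case (B).

*Proof.* Both inner products are tensor products, so it suffices to treat one variable. For $g(y)=e^{-y^2/2}\sum_{j\le m}p_jy^j$, we have $\|g\|_k^2=\sum_jj!\,p_j^2$.

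On a fixed interval, expansion in Legendre polynomials gives $|p_j|\le C^m\|g\|_{L^2}$. Thus $\|g\|_k\le C^m\sqrt{m!}\,\|g\|_{L^2}$.

For the Gaussian weight, an orthonormal basis consists, up to a common constant, of the functions $e^{-y^2/2}\mathrm{He}_j(ay)/\sqrt{j!}$ for a fixed $a>0$. By the explicit formula for Hermite polynomials, their squared RKHS norms are
$$\sum_i\frac{j!}{i!\,i!\,(j-2i)!}\,4^{-i}a^{2(j-2i)}\le(1+a^2)^j.$$
Thus $\|g\|_k\le C^m\|g\|_{L^2}$. ∎

*Proof of Theorem 1.* Put $\tau=C_1(K/K^*)^{1/d}$ with $C_1\ge1$, and $m_u=\lceil\tau L/\log L\rceil$. Put $m_x=\lceil\tau L\rceil$ in case (G) and $m_x=m_u$ in case (B). By the definition of $K^*$,
$$M:=\dim V>m_x^{d_x}m_u^{d_u}\ge cC_1^dKR_0^{d_x}L^{sd_x}.$$
Fix $C_1$ so that Lemma 1 applies to $V$ with $R=R_0$.

Since $1\le K\le K^*\le L^{d-1}$, we have $L^{1/d}\le\tau L\le C_1L$. Hence $M\to\infty$ and $\log M\le C\tau L$. Lemma 2 gives a constant $C_2$ with
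$$\|g\|_{L^2(\nu)}\ge e^{-C_2\tau L}\|g\|_k\qquad(g\in V).\tag{4}$$

Let $B_0=\min\{B,1\}$ in case (G) and $B_0=\min\{B,1,W/2\}$ in case (B). Suppose $|f_j^*|\le B_0$ for all $j$. Under any constant control, the density of $x_1$ is then at least $c$ times the state density of $\nu$. Averaging over the control gives
$$\mathcal E(h)\ge c\int h\,d\nu.\tag{5}$$

*Part 1.* With probability at least $1-1/n$, all observed states lie in $[-R_0,R_0]^{d_x}$. Apply Lemma 1 to the policies that were used. By (3), the resulting $g$ satisfies $\sigma_N^2\ge g^2/(1+\sigma^{-2}n^{-3})$. By (4) and (5), $\mathcal E(\sigma_N^2)\ge e^{-C\tau L}$.

*Part 2.* Here the hidden function depends on the data, so we use a prior. Let $f^*=(\theta,0,\dots,0)$, with $\theta$ uniform on the ball $\mathcal B$ of radius $B_0$ in $V$. Condition on the algorithm's internal randomness. The sequence $\mathbf y=(y^1,\dots,y^n)$ of observed successor states then determines the policies and $\hat f$. Each $z^i$ is determined by $y^1,\dots,y^{i-1}$. The likelihood is
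$$\ell_\theta(\mathbf y)=\prod_i\phi\big(y^i-\theta(z^i)e_1\big),$$
where $e_1$ is the first coordinate vector.

Define $\ell_\theta^-$ in the same way from $\phi^-(w)=\inf_{\|h\|\le n^{-2}}\phi(w+h)$. For both noise types, $\int\phi^-\ge1-Cn^{-2}$. Let $\mathcal Y$ be the set of sequences whose states all lie in $[-R_0,R_0]^{d_x}$. Integrating from the last observation to the first, and using $\ell_\theta^-\le\ell_\theta$ outside $\mathcal Y$, gives
$$\int_{\mathcal Y}\ell_\theta^-\,d\mathbf y\ge(1-Cn^{-2})^n-1/n\ge1-C/n.$$

Say that $\mathbf y$ *fails* at $\theta$ if $\|\hat f_1-\theta\|_{L^2(\nu)}\ge\frac12B_0M^{-2}e^{-C_2\tau L}$. Fix $\mathbf y\in\mathcal Y$, take $g$ from Lemma 1 for its policies, and put $v=B_0M^{-2}g$.

For $\theta\in\mathcal B'=(1-M^{-2})\mathcal B$, both $\theta$ and $\theta+v$ lie in $\mathcal B$. Both have likelihood at least $\ell_\theta^-(\mathbf y)$. By (4), $\mathbf y$ fails at one of them. Therefore
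$$2\int_{\mathcal B}\ell_\theta(\mathbf y)\,\mathbf 1\{\mathbf y\text{ fails at }\theta\}\,d\theta\ge\int_{\mathcal B'}\ell_\theta^-(\mathbf y)\,d\theta.$$
Integrating over $\mathcal Y$ shows that the failure probability under the prior is at least
$$\tfrac12(1-M^{-2})^M(1-C/n)\ge\tfrac13.$$
After averaging over the internal randomness, some fixed $\theta$ has failure probability at least $1/3$. By (5) and $\log M\le C\tau L$, failure implies $\mathcal E(\|\hat f-f^*\|^2)\ge e^{-C\tau L}$. ∎

### A.3 Analyzing the random policies

**Lemma 3 (Smoothness and spread).** For large $b$, every realization of (1) lies in $\Pi_s$. Moreover, let $x^1,\dots,x^q$ be distinct points of a translate of $4d_x2^{-\ell}\mathbb Z^{d_x}$, where $\ell\ge0$. Then $(\pi(x^i))_{i\le q}$ has a density bounded by $\exp(C_3q2^{\ell/s})$.

*Proof.* Since $\sum_v\psi(x-v)=1$, each coordinate of the inner sum in (1) is bounded by one. Its frequencies are at most $7\cdot2^\ell$ in each variable. By Bernstein's inequality, its derivatives of order $j$ are at most $(7\cdot2^\ell)^j$. We also have
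$$2^{\ell j}e^{-b2^{\ell/s}/2}\le\big((2s/b)^jj!\big)^s.$$
So the derivatives of $\pi$ of order $j\ge0$ are at most
$$\big(7(2s/b)^s\big)^j(j!)^s\sum_\ell e^{-b2^{\ell/s}/2}.$$
This proves the first claim.

Write $2^\ell x^i=v_i+\zeta$, with $v_i\in\mathbb Z^{d_x}$ and a common $\zeta\in[-\frac12,\frac12]^{d_x}$. Condition on all coefficients except $\xi_{\ell,v_1},\dots,\xi_{\ell,v_q}$. In each control coordinate, the policy values are affine in these coefficients. The matrix is $e^{-b2^{\ell/s}}\Psi$, where $\Psi_{ij}=\psi(v_i-v_j+\zeta)$.

For a nonzero integer $a$ and $|y|\le\frac12$, we have $\operatorname{sinc}^2(a+y)\le a^{-2}\operatorname{sinc}^2(y)$. Since $v_i-v_j\in4d_x\mathbb Z^{d_x}$, each off-diagonal row sum of $\Psi$ is at most
$$\psi(\zeta)\Big[\big(1+\tfrac1{4d_x^2}\big)^{d_x}-1\Big]\le\psi(\zeta)/2.$$
The diagonal entries equal $\psi(\zeta)\ge(2/5)^{d_x}$. Gershgorin's theorem gives $|\det\Psi|\ge c^q$, and the density bound follows. ∎

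Fix a cube $\mathcal C=x_c+[-R,R]^{d_x}$ with $R\ge1$. Given the policies, let $\Gamma$ be the law of $(y,\pi^i(x_c+Ry))$, where $y$ is uniform on $[-1,1]^{d_x}$ and $i$ is uniform on $\{1,\dots,K\}$. Thus $\Gamma$ is a random probability measure on $[-1,1]^d$, supported on the rescaled graphs.

**Lemma 4 (Random graphs avoid small sets).** Let $\lambda\ge C$ and $\theta\ge1/\lambda$. For every fixed Borel set $S\subset[-1,1]^d$ of volume at most $e^{-\lambda}$,
$$\Pr\big(\Gamma(S)>\theta\big)\le\exp\big(-c\,\theta KR^{d_x}\lambda^{1+sd_x}\big).$$

*Proof.* Remove from $S$ every section $\{u:(y,u)\in S\}$ of volume greater than $e^{-\lambda/2}$, and call the remainder $S'$. The affected values of $y$ have volume at most $e^{-\lambda/2}$. Hence $\Gamma(S)\le\Gamma(S')+\theta/2$.

Take the largest $\ell$ with $C_32^{\ell/s}\le\lambda/4$, and put $h=4d_x2^{-\ell}\le1$. Then
$$q:=K(2R/h)^{d_x}\ge cKR^{d_x}\lambda^{sd_x}.$$
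For $\zeta\in[0,h)^{d_x}$, consider the pairs $(i,x)$ with $i\le K$ and $x\in\mathcal C\cap(\zeta+h\mathbb Z^{d_x})$. There are at most $2^{d_x}q$ of them. Let $X_\zeta$ count those for which $((x-x_c)/R,\pi^i(x))\in S'$.

By Lemma 3 and the independence of the policies, any $j$ given pairs are all counted with probability at most $(e^{\lambda/4}e^{-\lambda/2})^j$. Expanding over subsets of pairs gives
$$\mathbb E\,e^{\lambda X_\zeta/8}\le(1+e^{-\lambda/8})^{2^{d_x}q}\le e^{q/32}.$$
The average of $X_\zeta$ over $\zeta$ is $q\Gamma(S')$. Jensen's and Markov's inequalities now give
$$\Pr\big(\Gamma(S')>\theta/2\big)\le e^{q/32-q\lambda\theta/16}\le e^{-q\lambda\theta/32}.\qquad∎$$

### A.4 A Remez inequality on random graphs

Let $\Delta$ be the closed unit polydisc in $\mathbb C^d$. For a complex polynomial $P$, write $\|P\|=\max_\Delta|P|$. We call $P$ a *unit* polynomial if $\|P\|=1$.

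The argument is an induction on the degree. A polynomial that is small on much of the random graphs is also small on tiny complex neighborhoods of most of those points. It then has an approximate square root, of about half the degree, that is again small on much of the graphs.

**Lemma 5 (Local flatness).** Let $P$ have degree at most $m\ge1$ in each variable, and let $0<r\le1$. There is a Borel set $S(P,r)\subset[-1,1]^d$ of volume at most $Cm^{d+2}r$ such that every other $z\in[-1,1]^d$ satisfies
$$\max_{z+r\Delta}|P|\le e^d|P(z)|,\qquad\|P\|\le e^{2d}r^{-dm}|P(z)|.$$

*Proof.* Let $S(P,r)$ be the union, over all $F=\partial^\alpha P$ and all $i$, of the sets $\{r|\partial_iF|>|F|\}$. On a line parallel to axis $i$, either $F$ vanishes identically or it has at most $m$ complex roots. In the latter case, $r|\partial_iF|>|F|$ is possible only within distance $mr$ of a root. Each line thus contributes length at most $2m^2r$. At most $(m+1)^d$ derivatives are nonzero, which gives the volume bound.

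Outside $S(P,r)$, we have $|\partial^\alpha P(z)|\le r^{-|\alpha|}|P(z)|$ for all $\alpha$. Both inequalities follow from Taylor's formula, the second because $\Delta\subset z+2\Delta$. ∎

**Lemma 6 (Approximate square root).** Let $P$ be a unit polynomial of degree at most $m_i$ in variable $i$, and let $m=\max_im_i\ge1$. There is a unit polynomial $Q$, of degree at most $m_i/2+d+2$ in variable $i$, such that
$$|Q(z)|\le Cmr^{-d}\max_{z+r\Delta}|P|^{1/2}\qquad(z\in\Delta,\ 0<r\le1).$$

*Proof.* We use Theorem 4.4.2 of Hörmander (1990). If $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial v=\omega$ has a solution with
$$\int|v|^2e^{-\varphi}(1+\|z\|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.$$

The maximum principle gives $|P(z)|\le\prod_i\max\{1,|z_i|\}^{m_i}$. Choose $a\in\Delta$ with $|P(a)|=1$. By Cauchy's estimates, $|P|\ge\frac12$ on a ball of radius $\rho=c/m$ around $a$. Take a smooth cutoff $\chi$ supported in this ball, equal to one on the ball of radius $\rho/2$, with $|\bar\partial\chi|\le Cm$.

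Apply Hörmander's theorem with $\omega=\bar\partial\chi$ and
$$\varphi(z)=\log|P(z)|+2d\log\|z-a\|.$$
The right-hand integral is at most $Cm^2\rho^{-2d}\rho^{2d}=Cm^2$. The solution $v$ is holomorphic near $a$. Since $\|z-a\|^{-2d}$ is not integrable there, $v(a)=0$. Hence $Q=\chi-v$ is entire, $Q(a)=1$, and
$$\int|Q|^2|P|^{-1}(1+\|z\|^2)^{-d-2}\le Cm^2.$$
For every $z\in\mathbb C^d$ and $r\le1$, the sub-mean value inequality on $z+r\Delta$ gives
$$|Q(z)|^2\le Cm^2r^{-2d}(1+\|z\|^2)^{d+2}\max_{z+r\Delta}|P|.$$
Taking $r=1$ and applying Liouville's theorem in each variable shows that $Q$ is a polynomial of the stated degrees. Finally, divide $Q$ by $\|Q\|\ge1$. ∎

Let $1\le m_u\le m_x=2^J$. For $0\le j\le J$, let $\mathcal P_j$ be the space of complex polynomials of degree at most $2^j+2d+4$ in each state variable and at most $2^{j-J}m_u+2d+4$ in each control variable. Lemma 6 takes unit polynomials in $\mathcal P_j$ to unit polynomials in $\mathcal P_{j-1}$.

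**Lemma 7 (Remez inequality).** There is a constant $C_4$ with the following property. Let $\theta_0,\dots,\theta_J>0$ have sum at most $\theta\le1$. Suppose that $A$ satisfies, for every $j\le J$,
$$\theta_j^2A2^j\ge C_4(j+1),\tag{6}$$
$$KR^{d_x}\theta_j^{2+sd_x}(A2^j)^{sd_x}\ge C_4\dim\mathcal P_j.\tag{7}$$
Then, with probability at least $1-2e^{-R^{d_x}\sqrt A}$, every unit $P\in\mathcal P_J$ satisfies
$$\Gamma\{|P|\le e^{-2Am_x}\}\le\theta.$$

*Proof.* Put
$$\Theta_j=\sum_{i\le j}\theta_i,\qquad\Lambda_j=A2^j(1+\Theta_j),\qquad\lambda_j=\frac{\theta_jA2^j}{4d(2d+5)},\qquad r_j=e^{-2\lambda_j}.$$
Let $\mathcal N_j$ be an $e^{-\Lambda_j}$-net of the unit sphere of $\mathcal P_j$, of size at most $\exp(6A2^j\dim\mathcal P_j)$.

Take $C_4$ large. By (6), $\theta_j\lambda_j\ge cC_4(j+1)$ and $\lambda_j\ge\sqrt A$. For $P'\in\mathcal N_j$, the set $S(P',r_j)$ therefore has volume at most $C2^{j(d+2)}e^{-2\lambda_j}\le e^{-\lambda_j}$. By Lemma 4,
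$$\Gamma(S(P',r_j))\le\theta_j\tag{8}$$
fails with probability at most $e^{-E_j}$, where $E_j=c\theta_jKR^{d_x}\lambda_j^{1+sd_x}$.

By (7), $E_j/2\ge\log|\mathcal N_j|$. By (6) and $sd_x\ge1$, we also have $E_j/2\ge(j+1)R^{d_x}\sqrt A$. A union bound shows that, with the claimed probability, (8) holds for all $j$ and all $P'\in\mathcal N_j$.

On this event we prove by induction that every unit $P\in\mathcal P_j$ satisfies
$$\Gamma\{|P|\le e^{-\Lambda_j}\}\le\Theta_j.\tag{9}$$
Choose $P'\in\mathcal N_j$ with $\|P-P'\|\le e^{-\Lambda_j}$. Consider any $z\in[-1,1]^d\setminus S(P',r_j)$ with $|P(z)|\le e^{-\Lambda_j}$. Then $|P'(z)|\le2e^{-\Lambda_j}$.

If $j=0$, Lemma 5 with $m=2d+5$ gives $1\le2e^{2d-A/2}$. This is false, since $A\ge C_4$. So no such $z$ exists, and (8) gives (9).

If $j\ge1$, let $Q\in\mathcal P_{j-1}$ be the approximate square root of $P'$. We have $\Lambda_j/2=\Lambda_{j-1}+\theta_jA2^j/2$ and $2d\lambda_j\le\theta_jA2^j/4$. Lemmas 5 and 6, followed by (6), give
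$$|Q(z)|\le C2^je^{2d\lambda_j-\Lambda_j/2}\le C2^je^{-\theta_jA2^j/4}e^{-\Lambda_{j-1}}\le e^{-\Lambda_{j-1}}.$$
By induction, these points $z$ have $\Gamma$-measure at most $\Theta_{j-1}$. Adding (8) proves (9). The lemma follows because $\Lambda_J\le2Am_x$. ∎

### A.5 Proof of the upper bound

Fix a small $\eta\in(0,1)$. Constants written $C$ do not depend on $\eta$, constants written $C_\eta$ may, and $n$ is large in terms of $\eta$.

**Step 1: Parameters.** We use the weights
$$\theta_j=\tfrac\theta4\big[(j+1)^{-2}+(J-j+1)^{-2}\big].$$
Their sum is at most $\theta$, and (6) holds once $A\ge C/\theta^2$.

In case (G), take $\theta=1/4$ and a constant $A$ that satisfies (6). Take
$$m_x=2^J\in[\eta L,2\eta L),\qquad m_u=\lceil2L/\log L\rceil,\qquad R=\rho\sqrt L,$$
where $0<\rho\le\eta$ satisfies $(e\rho^2/\eta)^\eta\le1/e$. We use the cubes of half-side $R$ with centers in $2R\mathbb Z^{d_x}$ that meet $[-R_0,R_0]^{d_x}$. There are at most $C_\eta$ of them.

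In case (B), we use the single cube $[-R_0,R_0]^{d_x}$, so $R=R_0$. Choose $\theta$ with $2\theta(2R)^{d_x}\|\phi\|_\infty\le\frac12$, and take
$$m_x=m_u=2^J\in[2L/\log L,\,4L/\log L),\qquad A=\eta\log L.$$

In both cases, $\Lambda:=2Am_x\le C\eta L$ and $R^2\le\eta L$. For each cube $\mathcal C$, the bound (2) with center $(x_c,0)$ and degrees $m_x,m_u$ is at most $d/n$ on $\mathcal C\times\mathcal U$.

**Step 2: Checking (7).** We have $\dim\mathcal P_j\le C\big(2^{jd_x}+2^{jd}(m_u/m_x)^{d_u}\big)$. It therefore suffices that
$$KR^{d_x}A^{sd_x}\ge C\theta_j^{-2-sd_x}\Big[2^{j(1-s)d_x}+2^{j(d-sd_x)}(m_u/m_x)^{d_u}\Big].\tag{10}$$
If $d>sd_x$, the bound $\theta_j\ge c(J-j+1)^{-2}$ shows that the second term contributes at most $Cm_x^{d-sd_x}(m_u/m_x)^{d_u}$.

In case (G), this contribution is at most $C_\eta L^{d_x/2}K^*$. A term with a nonpositive power of $2^j$ contributes at most a power of $\log L$, which is $o(R^{d_x})$. Thus (10) holds for $K\ge\max\{1,C_\eta K^*\}$.

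In case (B), the first term is at most the second. If $d>sd_x$, then (10) follows from $K(\eta\log L)^{sd_x}\ge C(L/\log L)^{d-sd_x}$, which holds for $K\ge C_\eta K^*$. If $d<sd_x$, the right side of (10) is bounded because $\theta_j\ge c(j+1)^{-2}$, while $A\to\infty$.

In both cases $R^{d_x}\sqrt A\to\infty$. With probability $1-o(1)$, the conclusion of Lemma 7 therefore holds in every cube. We condition on such policies.

**Step 3: From graphs to samples.** Fix a cube $\mathcal C$. Put $p=1/2$ in case (B), and in case (G) put
$$p=\tfrac12(2R)^{d_x}\min\{\phi(x-a):x\in\mathcal C,\ \|a\|_\infty\le B\}.$$
Given the past, each state at a time $t\ge1$ falls in any fixed subset of $\mathcal C$ of relative volume at least $1-2\theta$ with probability at least $p$.

We evaluate polynomials in the rescaled variables $((x-x_c)/R,u)$. Fix a unit $P\in\mathcal P_J$. By Markov's inequality, at least half the policies have $|P|>e^{-\Lambda}$ on their graph over such a subset. These policies are used at no fewer than
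$$\tfrac K2\lfloor N/K\rfloor(T-1)\ge n/8$$
steps with $t\ge1$. By binomial domination and the Chernoff bound, at least $np/16$ observations in $\mathcal C\times\mathcal U$ satisfy $|P|>e^{-\Lambda}$, except with probability $e^{-np/64}$.

Suppose $np\ge L^{d+2}$. The unit sphere of $\mathcal P_J$ has an $e^{-\Lambda}/2$-net of size $\exp(CL^{d+1})$. Hence, with probability $1-o(1)$, every $P\in\mathcal P_J$ satisfies
$$|P|\ge\tfrac12e^{-\Lambda}\|P\|\quad\text{at }np/16\text{ or more observations in }\mathcal C\times\mathcal U.\tag{11}$$

**Step 4: Posterior variance.** Let $g$ be feasible in (3). Write its truncation around $z_c=(x_c,0)$ as $\tilde g=e^{-\|z-z_c\|^2/2}P$, with $P\in\mathcal P_J$. Since $\sum_ig(z^i)^2\le\sigma^2$, one of the observations in (11) has $|g|\le4\sigma/\sqrt{np}$. Evaluating there gives
$$\|P\|\le2e^{\Lambda+dR^2/2}\Big(\frac{4\sigma}{\sqrt{np}}+\sqrt{d/n}\Big).$$
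On $\mathcal C\times\mathcal U$ we have $|g|\le\|P\|+\sqrt{d/n}$. By (3),
$$\sigma_N^2\le\frac{n^{C\eta}}{np}\qquad\text{on }\mathcal C\times\mathcal U.\tag{12}$$
If $np<L^{d+2}$, then (12) holds anyway, because $\sigma_N^2\le1$.

In case (B), the cube contains every reachable state and $p=1/2$.

In case (G), $\phi(x-a)$ varies by a factor of at most $e^{CR\sqrt L}\le n^{C\eta}$ over $x\in\mathcal C$ and $\|a\|_\infty\le B$. So under any controller, $\Pr(x_t\in\mathcal C)\le2pn^{C\eta}$ for $t\ge1$. Each cube thus contributes at most $n^{-1+C\eta}$ to $\mathbb E\,\sigma_N^2(x_t,u_t)$. States outside all cubes contribute at most $n^{-2}$. At $t=0$ the state lies in the central cube, where $p\ge n^{-C\eta}$.

In both cases, $\mathcal E(\sigma_N^2)\le n^{-1+C\eta}$.

**Step 5: Estimation error.** Let $\mathbf G$ be the Gram matrix of the data, and let $\sigma_w$ be a sub-Gaussian parameter of the noise. We use the self-normalized confidence bound of Abbasi-Yadkori (2012, Theorem 3.11). For each $j$, with probability at least $1-\delta$ and for all $z$,
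$$|\mu_{N,j}(z)-f_j^*(z)|\le\Big(B+\frac{\sigma_w}\sigma\sqrt{\log\det(I+\sigma^{-2}\mathbf G)+2\log(1/\delta)}\Big)\sigma_N(z).$$

With probability at least $1-1/n$, all observed states lie in $[-R_0,R_0]^{d_x}$. Truncate the basis centered at zero at degree $\lceil CL\rceil$ in each variable. By (2), $\mathbf G$ is then a sum of two positive semidefinite matrices. One has rank at most $CL^d$ and trace at most $n$. The other has trace at most $d$. Hence the log-determinant is at most $CL^{d+1}$.

Taking $\delta=1/n$ gives $\|\mu_N-f^*\|^2\le CL^{d+1}\sigma_N^2$ with probability $1-o(1)$. Choosing $\eta$ small in terms of $\kappa$ proves Theorem 2. ∎

### A.6 Policy count and zero-shot guarantees

*Proof of Corollary 1.* Here $n=T\lceil\varepsilon^{-a}\rceil$, so $K^*(n)\asymp K^*(1/\varepsilon)$. Theorem 2 with $\kappa<1-1/a$ gives the upper bound. Conversely, if a successful algorithm has $K\le K^*(n)$, Theorem 1 forces $\varepsilon_n\le\varepsilon$. Then $K/K^*(n)$ is bounded below by a positive constant depending on $a$. ∎

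*Proof of Corollary 2.* Fix a controller. By the chain rule, the KL divergence of its trajectory law under $f^*$ from its law under $\mu_N$ is at most $Tn^{-1+\kappa}/(2\sigma^2)$. The total cost lies in $[0,T]$. By Pinsker's inequality, the two expected costs differ by at most $TN^{-1/2}n^{\kappa/2}/(2\sigma)$. Apply this to the chosen controller and to any competitor. ∎
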